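\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{Convergence of Distributed Omniscient Observers:\\ A Short Proof and an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained convergence proof for the distributed omniscient observers of Cao and Yin. The hypotheses are theirs: detectable linear agents, bounded inputs, a connected undirected graph and, when relative outputs are used, at least one agent that measures its own output. For all three of their designs, each agent's estimate converges to the global state and the adaptive gains stay bounded. The proof shows that an energy grows at most linearly in the accumulated estimation error, while the accumulated error grows at most like the square root of that energy. The same argument recovers their result on Nash equilibrium seeking in strongly monotone games, under their continuity condition on the gradients.
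\end{abstract}

\section{Introduction}

Cooperation in multi-agent systems (MAS) depends on what each agent knows about the others. Information from neighbors suffices for consensus, but a task such as playing a game may require the state of the whole group. Distributed observers reconstruct that state from local measurements and local communication.

For plants without inputs, such observers can be designed locally by means of adaptive coupling gains \cite{Kim2020}. Inputs that some agents cannot see are harder to handle. Adaptive discontinuous coupling was used in \cite{Li2013} to track a leader with a bounded unknown input, and in \cite{CY2025} to estimate the state of a linear plant. A geometric design of distributed unknown input observers is given in \cite{Zhao2026}.

Building on \cite{CY2025}, Cao and Yin \cite{CY2026} gave three designs of \emph{distributed omniscient observers}, with which every agent estimates the states of all agents. Their central result, Theorem~\ref{thm:ho} below, concerns identical agents that mostly have only relative measurements. Convergence of all three designs rests on Theorem~1 of \cite{CY2025} or on its proof, which is the only earlier proof known to us. That analysis works in disagreement coordinates, weights them by the inverse of a projected Laplacian, and selects reference gains large enough to dominate the resulting cross terms.

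The proof given here needs none of these steps. It uses the estimation error $e$ itself, an energy $U$ that is quadratic in $e$ and in the gains, and the accumulated error $\Theta(t)=\int_0^t(\|e\|+\|e\|^2)$. The adaptive laws and the error equation give, respectively,
\[
\Theta\le \mathrm{const}\cdot(1+\sqrt U)\qquad\text{and}\qquad U\le \mathrm{const}\cdot(1+\Theta).
\]
Hence both quantities are bounded, and convergence follows because the gains are monotone.

The observers and Theorems~\ref{thm:he}--\ref{thm:ne} are due to Cao and Yin; the contribution of this paper is the proof. Two of its ideas are borrowed. Comparing quadratic and linear growth in an adaptive gain is classical in high-gain adaptive control \cite{WB1984,IR2006}. The weight in $U$, a Laplacian plus local information matrices, is familiar from distributed parameter estimation \cite{Kar2012}, and its scalar version from leader--follower control \cite{Li2013}. Remark~\ref{rem:compare} compares the argument with the earlier one in more detail.

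\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\im$ for the image, and $\lambda_{\min}$ for the least eigenvalue of a symmetric matrix. The operators $\col$ and $\diag$ arrange blocks indexed by $i=1,\dots,N$ in a column and along a diagonal. A matrix is Hurwitz if its eigenvalues have negative real parts. For functions of time, $a\lesssim b$ means $a\le kb$ with a constant $k$ that may depend on the data and on the solution, but not on $t$.

\section{Review of the Adaptive Distributed Observers}

\subsection{Communication Graph}
The nodes $\mathcal N=\{1,\dots,N\}$ communicate over a fixed undirected graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Its Laplacian $\mathcal L$ satisfies
\[
(\mathcal L\xi)_i=\sum\nolimits_j a_{ij}(\xi_i-\xi_j),\qquad
\xi^\top\mathcal L\xi=\tfrac12\sum\nolimits_{i,j}a_{ij}(\xi_i-\xi_j)^2 .
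\]
For a connected graph, this quadratic form vanishes only when all $\xi_i$ are equal. The same is true of $\mathcal L\otimes I_n$ with $\xi_i\in\mathbb R^n$.

\subsection{Revisiting the Observer Dynamics}\label{sec:obs}
Let the plant be
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad x\in\mathbb R^n .
\end{equation}
Node $i$ receives signals $u_i$ and $y_i$. All inputs are locally integrable, and $y_i$ is locally absolutely continuous. A design consists of an orthogonal $n\times n$ matrix $[\,T_{id}\ \ T_{iu}\,]$ and matrices $B_i,C_i,E_i,F_i,G_i$ for each node. The observer of \cite{CY2025,CY2026} is
\begin{subequations}\label{obs}
\begin{align}
\dot z_i&=\bar E_iz_i+\bar F_iy_i+\bar B_iu_i-H_i, & \hat x_i&=z_i+\bar G_iy_i,\label{obsz}\\
H_i&=T_{iu}\big(\gamma_i\varepsilon_i+\gamma_{is}h(\varepsilon_i)\big), & \varepsilon_i&=T_{iu}^\top\sum\nolimits_ja_{ij}(\hat x_i-\hat x_j),\\
\dot\gamma_i&=\phi_i\|\varepsilon_i\|^2, & \dot\gamma_{is}&=\phi_{is}\|\varepsilon_i\|,\label{laws}
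\end{align}
\end{subequations}
where
\begin{align*}
\bar E_i&=T_{id}E_iT_{id}^\top+T_{iu}T_{iu}^\top A, & \bar G_i&=T_{id}G_i,\\
\bar F_i&=T_{id}F_i+T_{iu}T_{iu}^\top A\bar G_i, & \bar B_i&=(I-\bar G_iC_i)B_i .
\end{align*}
Here $z_i(0)=0$, the numbers $\phi_i,\phi_{is},\gamma_i(0),\gamma_{is}(0)$ are positive, and $h(\omega)=\omega/\|\omega\|$ for $\omega\ne0$.

A \emph{solution} is a locally absolutely continuous function satisfying the equations almost everywhere, where $h(0)$ may be any vector of norm at most one. This includes the ordinary and the Filippov solutions for the convention $h(0)=0$ of \cite{CY2026}. In every case $\omega^\top h(\omega)=\|\omega\|$. Local solutions exist from every initial point, because the right-hand side is measurable and is bounded on each compact set by an integrable function of time \cite[\S7]{Filippov}. A solution that stays bounded on a finite interval has an integrable derivative there, so it has a limit at the endpoint and can be continued.

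Define the estimation error, its local part, and the unavailable input by
\[
e_i=\hat x_i-x,\qquad d_i=T_{id}^\top e_i,\qquad v_i=Bu-B_iu_i,
\]
and let $e,d,v,\varepsilon,H$ be the stacked vectors. Multiplying \eqref{obsz} by $T_{id}^\top$ and by $T_{iu}^\top$ gives
\begin{align}
T_{id}^\top\dot z_i&=E_iT_{id}^\top z_i+F_iy_i+(T_{id}^\top-G_iC_i)B_iu_i,\label{dpart}\\
T_{iu}^\top\dot{\hat x}_i&=T_{iu}^\top(A\hat x_i+B_iu_i-H_i).\label{upart}
\end{align}

\subsection{Convergence Criterion}
Only three properties of a design will matter.

\begin{assu}\label{a:graph}
The undirected graph $\mathcal G$ is connected.
\end{assu}
\begin{assu}\label{a:span}
$\sum_{i=1}^N\im T_{id}=\mathbb R^n$.
\end{assu}
\begin{assu}\label{a:local}
There is a Hurwitz matrix $\Lambda$ such that $\dot d=\Lambda d$ along every solution.
\end{assu}

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{a:graph}--\ref{a:local} hold, and put $\Theta(t)=\int_0^t(\|e\|+\|e\|^2)$.
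\begin{enumerate}
\item[(a)] Suppose that a solution on $[0,\tau)$, $\tau\le\infty$, satisfies
\begin{equation}\label{input}
\int_0^t\|e\|\,\|v\|\lesssim1+\Theta(t).
\end{equation}
Then $e$, $\Theta$ and all gains are bounded on $[0,\tau)$, and $e(t)\to0$ if $\tau=\infty$.
\item[(b)] Suppose that $u$, $u_i$, $y_i$ are defined on $[0,\infty)$ and that $v$ is bounded. Then every maximal solution is defined on $[0,\infty)$ and satisfies
\begin{equation}\label{goal}
\lim_{t\to\infty}\|\hat x_i(t)-x(t)\|=0,\qquad
\sup_{t\ge0}\big(\gamma_i(t)+\gamma_{is}(t)\big)<\infty,\qquad\forall i\in\mathcal N .
\end{equation}
\end{enumerate}
\end{lemma}
Lemma~\ref{lem:main} is proved in Section~\ref{pf:main}. Part (b) yields the observer theorems, and part (a) serves for the closed loop in Section~\ref{sec:ne}.

\begin{rem}\label{rem:compare}
The analysis of \cite{CY2025}, as laid out in \cite[Section~7.3]{CY2026}, uses
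\[
V_o=\tfrac12\varepsilon^\top\big[T_u^\top(\mathcal L\otimes I)T_u\big]^{-1}\varepsilon
+\sum_i\frac{(\gamma_i-\gamma^*)^2}{2\phi_i}+\sum_i\frac{(\gamma_{is}-\gamma_s^*)^2}{2\phi_{is}},
\qquad T_u=\diag(T_{iu}).
\]
It requires the dynamics of $\varepsilon$, estimates of the cross terms with $d$ and $v$, and a choice of $\gamma^*,\gamma_s^*$ that makes $\dot V_o$ nonpositive up to a remainder in $d$. Convergence is then obtained from uniform continuity and Barbalat's lemma. We keep the cancellation between the coupling and the adaptive laws on which that analysis relies. However, $\varepsilon$ is never differentiated and no sign is required of $\dot U$. One norm bound therefore covers all remaining terms, and neither the inverse matrix, the reference gains, nor Barbalat's lemma is needed.
\end{rem}

\begin{rem}
Lemma~\ref{lem:main} also contains the general result quoted from \cite{CY2025} as \cite[Lemma~1]{CY2026}. There, Assumptions~\ref{a:graph} and~\ref{a:span} hold, $y_i=C_ix$, and $v_i=B_{-i}u_{-i}$ is bounded. With $D_i=T_{id}^\top-G_iC_i$ we have $d_i=T_{id}^\top z_i-D_ix$, so \eqref{dpart} gives
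\[
\dot d_i=E_id_i+(E_iD_i+F_iC_i-D_iA)x-D_iB_{-i}u_{-i}.
\]
The design conditions \cite[(4)]{CY2026} allow two cases. In the first, $E_i$ is Hurwitz and the coefficients of $x$ and $u_{-i}$ vanish. In the second, $D_i$, $E_i$ and $F_i$ vanish, so $d_i\equiv0$ and in particular $\dot d_i=-d_i$. Thus Assumption~\ref{a:local} holds. This remark is not used below.
\end{rem}

\section{Distributed Omniscient Observer Analysis}\label{sec:designs}

We now check Assumptions~\ref{a:span} and~\ref{a:local} for the designs in \cite[Sections~3.1--3.3]{CY2026}. These checks do not use boundedness of the inputs. Throughout, $\mathcal G$ is connected, $x=\col(\breve x_i)$ collects the agents' states, $u$ collects their inputs, and $T_{iu}$ is any orthonormal completion of $T_{id}$.

\subsection{Analysis for Heterogeneous Multi-Agent Systems}
Let agent $i$ know its own input and output in
\begin{equation}\label{he}
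\dot{\breve x}_i=\breve A_i\breve x_i+\breve B_iu_i,\qquad y_i=\breve C_i\breve x_i ,
\end{equation}
so that $A=\diag(\breve A_i)$ and $B=\diag(\breve B_i)$. For detectable $(\breve A_i,\breve C_i)$, take any $\breve L_i$ that makes $\breve A_i+\breve L_i\breve C_i$ Hurwitz. Let $T_{id}^\top$ select the $i$th block of $x$, and set
\begin{equation}\label{hedesign}
B_i=T_{id}\breve B_i,\quad C_i=\breve C_iT_{id}^\top,\quad
E_i=\breve A_i+\breve L_i\breve C_i,\quad F_i=-\breve L_i,\quad G_i=0 .
\end{equation}
Assumption~\ref{a:span} is immediate. Since $\hat x_i=z_i$, subtracting \eqref{he} from \eqref{dpart} gives $\dot d_i=E_id_i$, which is Assumption~\ref{a:local}. Lemma~\ref{lem:main}(b) now proves the first theorem.

\begin{thm}\label{thm:he}
In \eqref{he}, let every $(\breve A_i,\breve C_i)$ be detectable and every $u_i$ be bounded. Let $\mathcal G$ be undirected and connected. Then every maximal solution of \eqref{obs} with design \eqref{hedesign} is defined on $[0,\infty)$ and satisfies \eqref{goal}.
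\end{thm}

\subsection{Analysis for Homogeneous Multi-Agent Systems}
Now let the agents be identical:
\begin{equation}\label{ho}
\dot{\breve x}_i=\breve A\breve x_i+\breve B\breve u_i,\qquad \breve y_i=\breve C\breve x_i,\qquad \breve x_i\in\mathbb R^{\breve n},
\end{equation}
so that $A=I_N\otimes\breve A$ and $B=I_N\otimes\breve B$. The agents in a nonempty set $\mathcal R\subseteq\mathcal N$ use their own input and output, and the others use weighted differences with their neighbors. Precisely, let $\ell_i$ be the $i$th row of $I_N$ if $i\in\mathcal R$, and the $i$th row of $\mathcal L$ otherwise. Agent $i$ receives
\begin{equation}\label{data}
u_i=(\ell_i\otimes I)\col(\breve u_j),\qquad y_i=(\ell_i\otimes I)\col(\breve y_j).
\end{equation}
The next fact is \cite[Lemma~2]{CY2026}; a direct proof is in Section~\ref{pf:rows}.

\begin{lemma}\label{lem:rows}
If $\mathcal G$ is undirected and connected and $\mathcal R\neq\emptyset$, then $\ell_1,\dots,\ell_N$ are linearly independent.
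\end{lemma}

For detectable $(\breve A,\breve C)$, take any $\breve L_i$ that makes $\breve A+\breve L_i\breve C$ Hurwitz, and set
\begin{equation}\label{hodesign}
\begin{aligned}
T_{id}^\top&=\frac{\ell_i\otimes I_{\breve n}}{\|\ell_i\|}, &\quad B_i&=\frac{T_{id}\breve B}{\|\ell_i\|}, &\quad C_i&=\ell_i\otimes\breve C,\\
E_i&=\breve A+\breve L_i\breve C, & F_i&=-\frac{\breve L_i}{\|\ell_i\|}, & G_i&=0 .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:rows}, $\col(\ell_i)\otimes I_{\breve n}$ is nonsingular, which gives Assumption~\ref{a:span}. Moreover, $\hat x_i=z_i$, and \eqref{ho}--\eqref{hodesign} imply
\[
T_{id}^\top\dot x=\breve AT_{id}^\top x+T_{id}^\top B_iu_i,\qquad F_iy_i=-\breve L_i\breve CT_{id}^\top x .
\]
Subtracting the first identity from \eqref{dpart} and using the second gives $\dot d_i=E_id_i$, which is Assumption~\ref{a:local}. Finally, $v$ is a linear function of $u$. Lemma~\ref{lem:main}(b) therefore proves the main theorem.

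\begin{thm}\label{thm:ho}
In \eqref{ho}, let $(\breve A,\breve C)$ be detectable and every $\breve u_i$ be bounded. Let $\mathcal G$ be undirected and connected, and let $\mathcal R\ne\emptyset$. Then every maximal solution of \eqref{obs} with data \eqref{data} and design \eqref{hodesign} is defined on $[0,\infty)$, its gains $\gamma_i,\gamma_{is}$ are bounded, and
\[
\lim_{t\to\infty}\|\hat x_i(t)-x(t)\|=0,\qquad\forall i\in\mathcal N .
\]
\end{thm}
The state $x$ may be unbounded, and no agent needs to know a bound on the inputs.

\subsection{Analysis for the Further Extension}
The third design avoids the exchange of inputs. Each agent of \eqref{ho} first estimates its own state by the observer of \cite{Zhang2011},
\begin{equation}\label{pre}
\dot\eta_i=\breve A\eta_i+\breve B\breve u_i+cS\breve C^\top\Big(w_i\rho_i+\sum\nolimits_ja_{ij}(\rho_i-\rho_j)\Big),\qquad \rho_i=\breve y_i-\breve C\eta_i .
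\end{equation}
Here $w_i>0$ if agent $i$ measures its own output, and $w_i=0$ otherwise. If $W=\diag(w_i)\neq0$, then $\mathcal L+W$ is positive definite, since a null vector must be constant and have a zero entry. The gains satisfy
\begin{equation}\label{riccati}
2c\,\lambda_{\min}(\mathcal L+W)\ge1,\qquad \breve AS+S\breve A^\top-S\breve C^\top\breve CS+I=0,
\end{equation}
where $S$ is the symmetric positive definite solution, which exists for detectable $(\breve A,\breve C)$. In \eqref{obs}, let $T_{id}^\top$ select the $i$th block of $x$, and set
\begin{equation}\label{exdesign}
y_i=\eta_i,\quad u_i=0,\quad B_i=0,\quad C_i=T_{id}^\top,\quad E_i=F_i=0,\quad G_i=I .
\end{equation}

\begin{thm}\label{thm:ex}
In \eqref{ho}, let $(\breve A,\breve C)$ be detectable and every $\breve u_i$ be bounded. Let $\mathcal G$ be undirected and connected, and let $W\ne0$. Then every maximal solution of \eqref{obs} with \eqref{pre}--\eqref{exdesign} is defined on $[0,\infty)$ and satisfies \eqref{goal}.
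\end{thm}
Section~\ref{pf:ex} contains the proof.

\section{Application: Distributed Nash Equilibrium Seeking}\label{sec:ne}

Let player $i$ choose $\breve x_i\in\mathbb R^{\breve n}$ and pay the cost $J_i(x)$. A Nash equilibrium is a profile $x^*$ in which each action minimizes its player's cost when the other actions are held fixed. Write $g_i=\nabla_{\breve x_i}J_i$ and $g=\col(g_i)$. In \cite[Section~4]{CY2026}, each player descends its gradient evaluated at its own estimate:
\begin{equation}\label{seek}
\dot{\breve x}_i=\breve u_i=-g_i(\hat x_i),\qquad\breve y_i=\breve x_i .
\end{equation}
These inputs are not known in advance to be bounded, but they turn out to satisfy \eqref{input}.

\begin{thm}\label{thm:ne}
Let each $J_i$ be continuously differentiable and convex in $\breve x_i$. Assume that there are $\mu>0$ and $\chi,\chi_s\ge0$ such that, for all $a,b\in\mathbb R^{\breve nN}$ and $i\in\mathcal N$,
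\begin{align}
(a-b)^\top\big(g(a)-g(b)\big)&\ge\mu\|a-b\|^2,\label{mono}\\
\|g_i(a)-g_i(b)\|^2&\le\chi\|a-b\|^2+\chi_s\|a-b\|.\label{holder}
\end{align}
Let $\hat x_i$ in \eqref{seek} come from any of the three designs in Section~\ref{sec:designs}, over a connected undirected graph, with $\mathcal R\ne\emptyset$ or $W\ne0$ where applicable. Then the game has a unique Nash equilibrium $x^*$. Every maximal closed-loop solution is defined on $[0,\infty)$ and satisfies \eqref{goal} and $x(t)\to x^*$.
\end{thm}
The proof is given in Section~\ref{pf:ne}.

\section{Conclusion}
The three observer theorems of \cite{CY2026} and its Nash equilibrium theorem follow, under their original hypotheses, from two inequalities between an energy and the accumulated estimation error. For each design, it is enough to check a spanning condition and the stability of the local errors.

The argument uses a fixed symmetric Laplacian and noise-free measurements. It shows that the error is integrable and square integrable, but gives no pointwise rate. Directed graphs, switching graphs and measurement noise are not treated.

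\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:main}}\label{pf:main}
Let $T_d=\diag(T_{id})$ and $T_u=\diag(T_{iu})$, so that $T_dT_d^\top+T_uT_u^\top=I$ and $T_u^\top T_d=0$. Define
\[
K=\mathcal L\otimes I_n+T_dT_d^\top,\qquad
U=\frac12e^\top Ke+\sum_i\Big(\frac{\gamma_i^2}{2\phi_i}+\frac{\gamma_{is}^2}{2\phi_{is}}\Big).
\]
Both summands of $K$ are positive semidefinite. If $\xi^\top K\xi=0$, then all blocks of $\xi$ equal a single vector by Assumption~\ref{a:graph}. That vector is orthogonal to every $\im T_{id}$, so it is zero by Assumption~\ref{a:span}. Thus $K$ is positive definite. Also, $\hat x_i-\hat x_j=e_i-e_j$ gives
\begin{equation}\label{grad}
\varepsilon=T_u^\top Ke .
\end{equation}

\emph{Step 1: the energy bounds the accumulated error.} By \eqref{grad},
\[
\lambda_{\min}(K)\|e\|^2\le e^\top Ke=(T_u^\top e)^\top\varepsilon+d^\top T_d^\top Ke\le\|e\|\big(\|\varepsilon\|+\|K\|\,\|d\|\big).
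\]
Hence $\|e\|\lesssim\|\varepsilon\|+\|d\|$. Since $d$ decays exponentially by Assumption~\ref{a:local}, the adaptive laws \eqref{laws} give
\begin{equation}\label{one}
\Theta(t)\lesssim1+\sum_i\int_0^t\big(\|\varepsilon_i\|^2+\|\varepsilon_i\|\big)
\le1+\sum_i\Big(\frac{\gamma_i(t)}{\phi_i}+\frac{\gamma_{is}(t)}{\phi_{is}}\Big)\lesssim1+\sqrt{U(t)} .
\end{equation}

\emph{Step 2: the accumulated error bounds the energy.} By \eqref{plant} and \eqref{upart},
\[
\dot e=f-H,\qquad f=T_d\dot d+T_uT_u^\top\big((I_N\otimes A)e-v\big),
\]
and $\|f\|\lesssim\|e\|+\|v\|$ because $\dot d=\Lambda T_d^\top e$. By \eqref{grad},
\[
e^\top KH=\sum\nolimits_i\big(\gamma_i\|\varepsilon_i\|^2+\gamma_{is}\|\varepsilon_i\|\big),
\]
which by \eqref{laws} is exactly the derivative of the gain terms in $U$. Therefore $\dot U=e^\top Kf$ almost everywhere, and \eqref{input} yields
\begin{equation}\label{two}
U(t)\le U(0)+\int_0^t|\dot U|\lesssim1+\Theta(t).
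\end{equation}

\emph{Step 3: conclusion.} Together, \eqref{one} and \eqref{two} give $U\lesssim1+\sqrt U$. So $U$ is bounded, and with it $e$, the gains and $\Theta$. Let $\tau=\infty$. Then $\dot U$ is integrable by \eqref{two}, so $U$ has a limit. The gains are monotone and bounded, so they have limits too. Hence $e^\top Ke$ has a limit, which must be zero because $\int_0^\infty\|e\|^2<\infty$. This proves (a).

If $v$ is bounded, then \eqref{input} holds. By (a), the gains and $z_i=e_i+x-\bar G_iy_i$ cannot become unbounded in finite time. Every maximal solution is thus defined on $[0,\infty)$, as explained in Section~\ref{sec:obs}, and (a) gives (b). \qed

\subsection{Proof of Lemma~\ref{lem:rows}}\label{pf:rows}
Suppose that $\ell_i\xi=0$ for all $i$. Then each term of $\xi^\top\mathcal L\xi=\sum_i\xi_i(\mathcal L\xi)_i$ has a zero factor, so $\xi$ is constant. It vanishes on $\mathcal R\ne\emptyset$, so $\xi=0$. The square matrix $\col(\ell_i)$ is therefore nonsingular. \qed

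\subsection{Proof of Theorem~\ref{thm:ex}}\label{pf:ex}
Assumption~\ref{a:span} is immediate. Equations \eqref{dpart} and \eqref{exdesign}, with $z_i(0)=0$, give $T_{id}^\top z_i\equiv0$. Hence $d_i=\eta_i-\breve x_i$, and \eqref{pre} becomes
\[
\dot d=\Lambda d,\qquad\Lambda=I_N\otimes\breve A-c(\mathcal L+W)\otimes S\breve C^\top\breve C .
\]
By \eqref{riccati}, the matrix
\[
\Lambda(I_N\otimes S)+(I_N\otimes S)\Lambda^\top=-I-\big(2c(\mathcal L+W)-I_N\big)\otimes S\breve C^\top\breve CS
\]
is negative definite. Thus $\Lambda$ is Hurwitz and Assumption~\ref{a:local} holds. The signals $y_i=\eta_i$ solve a linear system, so they exist on $[0,\infty)$, and $v_i=Bu$ is bounded. Lemma~\ref{lem:main}(b) applies. \qed

\subsection{Proof of Theorem~\ref{thm:ne}}\label{pf:ne}
By convexity, the Nash equilibria are the zeros of $g$. A continuous, strongly monotone map of a Euclidean space into itself has exactly one zero \cite[Theorem~2.3.3]{FP2003}. By \eqref{mono} and \eqref{holder}, this applies to $g$; call its zero $x^*$.

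Take a maximal solution on $[0,\tau)$, and put $\tilde x=x-x^*$ and $r=\col\big(g_i(\hat x_i)-g_i(x)\big)$. Then $\dot{\tilde x}=-g(x)-r$, so \eqref{mono} gives
\begin{equation}\label{iss}
\frac{\mathrm d}{\mathrm dt}\|\tilde x\|^2\le-2\mu\|\tilde x\|^2+2\|\tilde x\|\,\|r\|\le-\mu\|\tilde x\|^2+\frac{\|r\|^2}{\mu}.
\end{equation}
By \eqref{holder}, $\|r\|^2\lesssim\|e\|+\|e\|^2$. Integrating \eqref{iss} therefore yields
\begin{equation}\label{xbound}
\|\tilde x(t)\|^2+\mu\int_0^t\|\tilde x\|^2\lesssim1+\Theta(t).
\end{equation}
In each design $v$ is linear in $u$. Applying \eqref{holder} with $a=\hat x_i$ and $b=x^*$ gives $\|v\|\lesssim\|u\|\lesssim1+\|e\|+\|\tilde x\|$. Hence
\[
\|e\|\,\|v\|\lesssim\|e\|+\|e\|^2+\|\tilde x\|^2,
\]
and \eqref{input} follows from \eqref{xbound}.

Assumptions~\ref{a:graph}--\ref{a:local} hold regardless of the inputs, so Lemma~\ref{lem:main}(a) bounds $e$, $\Theta$ and the gains. Then \eqref{xbound} bounds $x$. The remaining states are $z_i=e_i+x-\bar G_iy_i$ and, in the third design, $\eta_i=\breve x_i+d_i$, and these are bounded too. Thus $\tau=\infty$, and Lemma~\ref{lem:main}(a) gives $e\to0$. Consequently $r\to0$, and \eqref{iss} implies $\tilde x\to0$. \qed

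\end{document}
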